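# How Much Smoothness Survives Trimming? Optimal Robust Coresets for Smooth Continuous-and-Bounded Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust coreset is a small weighted subset of the data that preserves a learning objective after the $z$ largest of the $n$ losses are discarded. Wang, Guo and Ding constructed robust coresets for continuous-and-bounded learning, where the loss, its gradient or its Hessian is Lipschitz, and obtained the same size bound in all three cases. We ask how much smoothness is actually worth in the presence of outliers. For losses with $s\ge2$ bounded derivatives on a ball of fixed dimension $d$, outlier fraction $\rho=z/n$ and normalized error $\delta$, we prove that the optimal size is
$$\Theta\Big(\delta^{-\frac{2d}{d+2s}}+\min\Big\{(\rho/\delta)^{\frac d2},\ \rho^{\frac{d+1}{d+3}}\,\delta^{-\frac{2d}{d+3}}\Big\}\Big).$$
There are no logarithmic gaps. In particular, trimming a constant fraction of the data leaves exactly $3/2$ useful derivatives, however smooth the losses are. The second term is needed already for convex quadratic losses, which have exact coresets of constant size when there are no outliers.

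## 1 Introduction

A **coreset** replaces a large training set by a small weighted set on which every candidate model has nearly the same loss. When the data contain outliers, one usually minimizes a trimmed objective, which ignores the $z$ largest losses. The ignored points change with the model, and this makes robust coresets harder to build than ordinary ones.

Wang, Guo and Ding [WGD21] gave a general construction for *continuous-and-bounded (CnB) learning*, where the parameter stays in a ball and the loss is regular in the parameter. For relative error $\varepsilon$ and slack $\beta$ on the number of outliers, they add $O(\min\{\mathtt{vcdim}/(\beta\varepsilon)^2,\ z/\varepsilon\})$ points to an ordinary coreset. Their ordinary coresets have size of order at least $\varepsilon^{-2}$. Their analysis covers Lipschitz losses, Lipschitz gradients and Lipschitz Hessians, and the choice affects only the constants.

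Most later work concerns unrestricted parameters. The bounds for robust clustering [HJLW23, JL25, HLW26] and for losses of bounded sensitivity [W+26, Section 7.3] grow at least linearly in $z$. Fang, Huang and Yang [FHY25] removed this dependence for the geometric median when $n\geq 4z$. They obtained size $\tilde O(d/\varepsilon^2)$, and a nearly tight bound for $d=1$. None of these bounds improves with the order of smoothness.

Yet smoothness should matter. A sum of quadratic losses has an exact coreset of size $O(d^2)$ by Carathéodory's theorem. Trimming destroys this argument, because it cuts each loss at a threshold, and the threshold is itself a nonsmooth function of the parameter that depends on all the data. So we ask: *how much of the benefit of smoothness survives trimming, and how many outliers does it take to lose the rest?*

### 1.1 Our Contributions

We answer both questions up to constants in every fixed dimension. Let $\rho=z/n\le 1/2$. As in [WGD21], regard as a constant the ratio $\kappa$ between the variation scale of a loss and the normalized trimmed objective (see Section 2). Put $\delta=(\varepsilon+\beta\rho)/\kappa$. Theorems 1 and 2 show that the **optimal size of a $(\beta,\varepsilon)$-robust coreset** for losses with $s\ge2$ bounded derivatives has order
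$$\mathsf N(\delta,\rho)=\delta^{-\frac{2d}{d+2s}}+\min\Big\{(\rho/\delta)^{\frac d2},\ \rho^{\frac{d+1}{d+3}}\,\delta^{-\frac{2d}{d+3}}\Big\}.\tag{1}$$
This is always $o(\delta^{-2})$, and it involves no VC dimension. The first term is the optimal size without outliers. The formula has two further consequences.

- **Smoothness saturates at $3/2$.** For constant $\rho$ and every $s\ge2$, the size is $\Theta(\delta^{-2d/(d+3)})$. This is the first term of (1) evaluated at $s=3/2$.
- **Few outliers are free.** The size has the same order as without outliers if and only if
$$\rho=O\Big(\max\Big\{\delta^{1-\frac4{d+2s}},\ \delta^{\frac{2d(2s-3)}{(d+1)(d+2s)}}\Big\}\Big).$$

The closest earlier results come from convex geometry. The exponent $d/2$ is Dudley's exponent for polytope approximation [Dud74], which corresponds to trimming one point. The exponent $2d/(d+3)$ governs the approximation of zonoids, that is, of sums of hinges of affine functions in $d$ variables [BLM89, Mat96, Sie23]. For bounded affine losses, those results apply if the threshold is treated as an extra variable. This gives the larger exponent $2(d+1)/(d+4)$ and no gain for small $\rho$.

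Like [Mat96, Sie23] and the coreset constructions of [KL19, BR23], we sparsify repeatedly using discrepancy. We add two ingredients. First, we use the convexity of the discarded loss to show that **the threshold costs no dimension**, although it is not smooth. Second, we refine the "suspected outliers" of [WGD21] into **a hierarchy of layers**, which gives the exact power of $\rho$. Our results concern size; we make no claim about running time.

## 2 Preliminaries

Let $X=\{x_1,\dots,x_n\}$ have unit weights, and let $f(\theta,x)\ge0$ be the loss of $x$ at $\theta\in\mathbb R^d$. For a weighted set $C$ of total weight at least $z$, let $f_z(\theta,C)$ be the weighted sum of losses after weight $z$ has been removed, starting from the largest loss. An item may be removed fractionally. We assume $\rho=z/n\in(0,1/2]$.

We write $\mathbb B(\tilde\theta,\ell)$ for a closed Euclidean ball and $\mathbb B=\mathbb B(0,1)$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ and $s$.

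**Definition 1 (CnB learning of order $s$).** Let $s\ge2$ be an integer. An instance has order $s$ and scale $\xi$ if the following hold.

1. The parameter $\theta$ is restricted to $\mathbb B(\tilde\theta,\ell)$.
2. For all $x\in X$ and $0\le j\le s-1$, the $j$-th derivative of $f(\cdot,x)$ is $(\xi/\ell^{j+1})$-Lipschitz on $\mathbb B(\tilde\theta,2\ell)$.

The instance has *ratio $\kappa$* if $f_z(\theta,X)\ge n\xi/\kappa$ on $\mathbb B(\tilde\theta,\ell)$.

The cases $s=2,3$ correspond to the two variants in [WGD21, Remark 1], and $1/\kappa$ corresponds to the ratio in their parameter $\varepsilon_0$. The values of the losses may be arbitrarily large. Appendix A gives examples.

**Definition 2 (robust coreset [WGD21]).** Let $\varepsilon,\beta\in[0,1)$, not both zero. A nonnegatively weighted subset $C$ of $X$ is a $(\beta,\varepsilon)$-robust coreset if, for all $\theta\in\mathbb B(\tilde\theta,\ell)$,
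$$(1-\varepsilon)f_{(1+\beta)z}(\theta,X)\le f_z(\theta,C)\le(1+\varepsilon)f_{(1-\beta)z}(\theta,X).$$

**Normalization.** We take $\tilde\theta=0$ and $\ell=1$, and write $f_i=f(\cdot,x_i)$. We divide all weights by $n$, so that a weighted subset is a vector $w\in\mathbb R^n_{\ge0}$. Let $F_w(\theta)$ be its loss after weight $\rho$ is trimmed, and let
$$\mathrm{err}(w,w')=\sup_{\theta\in\mathbb B}|F_{w'}(\theta)-F_w(\theta)|.$$
The error that corresponds to size $m$ in (1) is
$$\mathsf E(m)=m^{-\frac12-\frac sd}+\min\Big\{\rho\, m^{-\frac2d},\ \rho^{\frac{d+1}{2d}}m^{-\frac12-\frac3{2d}}\Big\}.\tag{2}$$
The second entry of this minimum equals the first multiplied by $(\rho m)^{-(d-1)/(2d)}$.

**Organization.** Section 3 constructs the coreset and Section 4 proves the lower bound. Four technical lemmas are proved in Appendix B.

## 3 Our Robust Coreset Construction

**Theorem 1.** *Every CnB instance of order $s$ and ratio $\kappa$ has a $(\beta,\varepsilon)$-robust coreset of size $O(1+\mathsf N(\delta,\rho))$, where $\delta=(\varepsilon+\beta\rho)/\kappa$.*

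We start from the uniform probability vector and shrink its support in rounds. Section 3.1 gives a simple rule, which is optimal when the support has size $O(1/\rho)$. Section 3.2 gives the rule for larger supports, and Section 3.3 combines them.

Throughout this section we scale the losses so that $\xi=1$. Fix a smooth cutoff $\psi$ that equals $1$ on $\mathbb B$ and is supported in the interior of $2\mathbb B$. Put
$$g_i(\theta)=\gamma\Big[f_i(0)+\psi(\theta)\big(f_i(\theta)-f_i(0)\big)+\Gamma\sqrt{1+|\theta|^2}\Big].$$
For a large constant $\Gamma$ and then a small constant $\gamma$, each $g_i$ is convex on $\mathbb R^d$, and both $g_i$ and $\nabla g_i$ are $1$-Lipschitz.

Let $w$ be a probability vector. A *selection* is a vector $u\in[0,1]^n$ with $\sum_iw_iu_i=\rho$. Define
$$L_u(\theta)=\sum_iw_iu_ig_i(\theta),\qquad \Phi_w(\theta,t)=\rho t+\sum_iw_i(g_i(\theta)-t)_+ .$$
The discarded loss is $T_w(\theta)=\max_uL_u(\theta)=\min_t\Phi_w(\theta,t)$, by the standard duality for tail sums [RU02]. It is convex and $\rho$-Lipschitz. For every selection $u$,
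$$\Phi_w(\theta,t)-L_u(\theta)=\sum_iw_i\big[(g_i(\theta)-t)_+-u_i(g_i(\theta)-t)\big],\tag{3}$$
and **every bracket is nonnegative**.

On $\mathbb B$, the functions $g_i/\gamma-f_i$ all coincide. Hence, for probability vectors $w$ and $w'$,
$$\mathrm{err}(w,w')\lesssim\sup_{\mathbb B}\Big|\sum_i(w_i'-w_i)f_i\Big|+\sup_{\mathbb B}|T_{w'}-T_w|.\tag{4}$$

### 3.1 A Simple Reduction Rule

**Definition 3 (patch).** Fix a Euclidean norm $\|\cdot\|$ on $\mathbb R^S$. A *patch of width $b$* is a set $E+v(Z)$, where

- $E\subset\mathbb R^S$ is a subspace of dimension at most $(d+2)^s$;
- $Z\subset\mathbb R^{d+1}$ is nonempty and has diameter at most $D$, for some $D>0$;
- $v:Z\to\mathbb R^S$ satisfies $\|v(q)-v(q')\|\le b\sqrt{|q-q'|/D}$.

An $L$-Lipschitz map $v$ gives width $LD$. A single vector, or the subspace $E$ alone, has width $0$. The next lemma is partial coloring combined with chaining; see Appendix B.1.

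**Lemma 1.** *There is a constant $c_0>0$ with the following property. Given at most $c_0|S|$ patches for the standard norm, some $\chi\in[-1,1]^S$ has at least $|S|/4$ coordinates equal to $-1$ and satisfies $|\langle\chi,v\rangle|\lesssim b$ for every vector $v$ in every given patch of width $b$.*

As in [Sie23], we apply it only to items of small weight. Write $\|v\|_w^2=\sum_{i\in S}w_iv_i^2$.

**Lemma 2.** *Let $S$ consist of $m'$ items with $0<w_i\le W/m'$, where $m'$ exceeds a suitable constant. Let at most $c_0m'/2$ patches for $\|\cdot\|_w$ be given. Then there is a probability vector $w'\le 2w$ that equals $w$ outside $S$, vanishes on at least $m'/4$ items of $S$, and satisfies*
$$\sup_{\mathbb B}\Big|\sum_i(w'_i-w_i)f_i\Big|\lesssim W (m')^{-\frac12-\frac sd},\qquad\Big|\sum_{i\in S}(w_i'-w_i)v_i\Big|\lesssim b\sqrt{W/m'}$$
*for every $v$ in every given patch of width $b$.*

*Proof.* Cut $\mathbb B$ by a grid of side $h\asymp (m')^{-1/d}$ into at most $c_0m'/2-1$ parts. On each part, $f_i$ is a Taylor polynomial of degree $s-1$ plus an $O(h^{s-1})$-Lipschitz remainder. So the vectors $(f_i(\theta))_{i\in S}$ of one part lie in a patch of width $O(\sqrt W h^s)$. Add these patches and the all-ones vector to the given ones.

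The map $v\mapsto(w_iv_i)_i$ turns width $b$ for $\|\cdot\|_w$ into standard width $b\sqrt{W/m'}$. Apply Lemma 1 to the images, and set $w_i'=(1+\chi_i)w_i$ on $S$. ∎

Next we partition the parameters so that one selection is nearly optimal on each part. We will need this in local coordinates. A *chart of scale $a\le1$* is an invertible affine map $\theta(\omega)=\theta_0+M\omega$ such that $\|M\|\lesssim a$ and $T_w(\theta(\omega))$ is within $O(\rho a^2)$ of an affine function on $2\mathbb B$. The identity is a chart of scale $1$. The proof below is Dudley's argument [Dud74] in Minty's parametrization [Min62].

**Lemma 3.** *Fix a chart of scale $a$. For each $\lambda\in\{1,\frac12,\frac14,\dots\}$, there is a partition of $\mathbb B$ into $O(\lambda^{-d})$ cells of diameter $O(\lambda)$. Each cell of scale $\lambda$ is a union of at most $2^d$ cells of scale $\lambda/2$. Each cell $K$ has a selection $u^K$ with*
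$$T_w(\theta(\omega))-L_{u^K}(\theta(\omega))\le d\rho a^2\lambda^2\qquad(\omega\in K).$$

*Proof.* Let $\bar T(\omega)=T_w(\theta(\omega))/(\rho a^2)$, and define $\bar L_u$ likewise. For $\omega\in\mathbb B$, fix an optimal selection $u(\omega)$ and put $p(\omega)=\nabla\bar L_{u(\omega)}(\omega)\in\partial\bar T(\omega)$. The convex function $\bar T$ is within $O(1)$ of an affine function on $2\mathbb B$. Therefore all $p(\omega)$ lie in a ball of radius $O(1)$.

Group the points $\omega$ by the half-open dyadic cube of side $\lambda$ that contains $\omega+p(\omega)$. For two points of one group, with subgradients $p$ and $p'$,
$$|\omega-\omega'|^2+|p-p'|^2+2\langle p-p',\omega-\omega'\rangle\le d\lambda^2.$$
The inner product is nonnegative by convexity, so the diameter is $O(\lambda)$. Fix $\omega'\in K$ and take $u^K=u(\omega')$. Since $\bar L_{u^K}$ is convex,
$$\bar T(\omega)-\bar L_{u^K}(\omega)\le\bar T(\omega)-\bar T(\omega')-\langle p',\omega-\omega'\rangle\le\langle p-p',\omega-\omega'\rangle\le d\lambda^2.\qquad∎$$

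**Lemma 4 (simple rule).** *Suppose that $w$ has support size $m$, larger than a suitable constant. Then reweighting can remove between $m/8$ and $\lceil m/2\rceil$ items with error $O(m^{-1/2-s/d}+\rho m^{-2/d})$.*

*Proof.* Let $S$ be the $\lceil m/2\rceil$ lightest items of the support, so that we can take $W=2$. Use the identity chart and a dyadic $\lambda\asymp m^{-1/d}$ for which there are at most $c_0|S|/2$ cells. For each cell $K$, fix $\theta_K\in K$. Give Lemma 2 the span of the $d+2$ vectors
$$(u_i^K)_i,\qquad(u_i^Kg_i(\theta_K))_i,\qquad(u_i^K\partial_jg_i(\theta_K))_i\quad(1\le j\le d).$$

Then $u^K$ is also a selection for $w'$. Put $L=L_{u^K}$ and $L'=\sum_iw_i'u_i^Kg_i$. These functions agree to first order at $\theta_K$, so $|L'-L|\lesssim\rho\lambda^2$ on $K$. For $\theta\in K$, let $t$ minimize $\Phi_w(\theta,\cdot)$. By (3) and $w'\le2w$,
$$L'(\theta)\le T_{w'}(\theta)\le\Phi_{w'}(\theta,t)\le L'(\theta)+2\big(T_w(\theta)-L(\theta)\big).$$
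Lemma 3 now gives $|T_{w'}-T_w|\lesssim\rho\lambda^2$, and (4) completes the proof. ∎

### 3.2 The Layered Reduction Rule

To do better, we exploit cancellation among the brackets in (3). The intuition is that only a small weight of items can ever rise far above the threshold. The other items may be numerous, but their brackets vary slowly.

We use the following functional form of the economical covering by Macbeath regions [AFM16, AM26]. Appendix B.2 gives a direct proof.

**Lemma 5.** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and $3$-Lipschitz, and let $0<a\le1$. Then $\mathbb B$ is covered by $O(a^{-d})$ ellipsoids $\theta_0+M\mathbb B$, with $M$ invertible and $\|M\|\lesssim a$, such that*
$$\Psi(\theta_0+M\omega)+\Psi(\theta_0-M\omega)-2\Psi(\theta_0)\lesssim a^2\qquad(|\omega|\le2d).$$

**Lemma 6 (suspected outliers at scale $a$).** *For $0<a\le1$, there are a set $A(a)$ of items of weight $O(\rho a^{-d})$, and $O(a^{-d})$ charts of scale $a$ whose images of $\mathbb B$ cover $\mathbb B$. Each chart has an affine function $\tau$ such that:*

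1. *$g_i(\theta(\omega))\le\tau(\omega)$ for all $i\notin A(a)$ and $|\omega|\le2$;*
2. *if $|\omega|\le1$ and $\Phi_w(\theta(\omega),t)\le T_w(\theta(\omega))+\rho a^2$, then $t\ge\tau(\omega)-O(a^2)$.*

*Proof.* Let $\hat\Phi(\theta,t)=\Phi_w(\theta,t)+\rho t$. Then $\hat T=\min_t\hat\Phi$ is the discarded loss for the budget $2\rho$. Apply Lemma 5 to $(T_w+\hat T)/\rho$. Both summands have nonnegative second differences. So on $|\omega|\le2d$, each of $T_w$ and $\hat T$ is within $O(\rho a^2)$ of a supporting affine function at $\theta_0$. In particular, the ellipsoids define charts.

Fix a simplex that contains $2\mathbb B$ and lies in $2d\,\mathbb B$. In each chart and at each vertex $\omega_j$ of the simplex, choose a minimizer $t_j$ of $\hat\Phi(\theta(\omega_j),\cdot)$. Put into $A(a)$ the items with $g_i(\theta(\omega_j))>t_j$. They have weight at most $2\rho$ per vertex. Let $\tau$ be the affine function with $\tau(\omega_j)=t_j$. Property 1 follows from the convexity of $g_i$.

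For property 2, write $\theta=\theta(\omega)$. Since $\hat\Phi$ is jointly convex and $\hat T$ is nearly affine on the simplex, $\hat\Phi(\theta,\tau(\omega))\le\hat T(\theta)+O(\rho a^2)$. Hence
$$\rho\tau(\omega)+T_w(\theta)\le\hat\Phi(\theta,\tau(\omega))\le\hat\Phi(\theta,t)+O(\rho a^2)\le\rho t+T_w(\theta)+O(\rho a^2).\qquad∎$$

The next lemma is the source of the exponent $3/2$. The nearly optimal pairs $(\theta,t)$ form a set of dimension $d+1$, but the number of patches grows only with exponent $d$.

**Lemma 7.** *Let $d\ge2$ and $\eta\in\{1,\frac12,\frac14,\dots\}$. Fix a chart of scale $a$ and an affine function $\tau$. Put $G_i(\omega)=(g_i(\theta(\omega))-\tau(\omega))/a^2$, and suppose that $|\nabla G_i|\lesssim1$ on $\mathbb B$ for all $i\in S$. Let $Z$ be a set of pairs $(\omega,y)$ with $|\omega|\le1$, $|y|\lesssim1$ and*
$$\Phi_w\big(\theta(\omega),\tau(\omega)+a^2y\big)\le T_w(\theta(\omega))+\rho a^2\eta^2 .$$
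*Then there are $O(\eta^{-d})$ patches for $\|\cdot\|_w$, each of width $O(\sqrt\rho\,\eta^{3/2})$, such that every vector $((G_i(\omega)-y)_+)_{i\in S}$ with $(\omega,y)\in Z$ is a sum of two vectors from these patches.*

The idea is as follows. On a box of side $\eta$ in $Z$, the normalized brackets of (3) have weighted sum $O(\rho\eta^2)$, and each varies by $O(\eta)$. This gives squared width $O(\rho\eta^3)$. There may be $\eta^{-d-1}$ such boxes. However, if $Z$ is tall above a cell, then few losses lie near most of those heights, and larger boxes suffice there. The full proof is in Appendix B.3.

**Lemma 8 (layered rule).** *Let $d\ge2$, and let $w$ have support size $m\ge m_1/\rho$ for a suitable constant $m_1$. Then reweighting can remove $\Delta$ items, for some $1\le\Delta\le\lceil m/2\rceil$, with error $O\big(\frac\Delta m\mathsf E(m)\big)$.*

*Proof.* **Choosing a layer.** We consider only items in the support of $w$. Let $k_*=\lfloor d^{-1}\log_2(1/\rho)\rfloor$, $A_0=\emptyset$, and $A_k=A(2^{-k})$ for $1\le k\le k_*$. For $0\le k<k_*$, layer $k$ is $A_{k+1}\setminus A_k$. Layer $k_*$ is the complement of $A_{k_*}$. The layers cover the support. Layer $k$ avoids $A_k$ and has weight $O(\rho2^{kd})$.

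Since $\sum_{j\ge0}(j+1)^{-2}<2$, some layer $k=k_*-j$ has at least $m/(2(j+1)^2)$ items. Let $S$ be its lighter half, rounded up. Put $m'=|S|$ and $a=2^{-k}\asymp2^j\rho^{1/d}$. Then
$$m'\ge \frac{m}{4(j+1)^2},$$
and Lemma 2 applies with $W\asymp\rho a^{-d}\asymp2^{-jd}$.

Choose a dyadic $\eta$ with $(a\eta)^{-d}\asymp m'$, with the constant chosen so that we use at most $c_0m'/2$ patches below. Since $a^dm'\gtrsim\rho m\ge m_1$, we can make $\eta$ smaller than any constant by increasing $m_1$.

**Confining the threshold.** Let $t_0$ minimize $\Phi_w(0,\cdot)$. Give Lemma 2 the indicator vectors of $\{i:g_i(0)>t_0\}$ and $\{i:g_i(0)\ge t_0\}$. Under both $w$ and $w'$, the first set then has weight at most $\rho$ and the second at least $\rho$. The $g_i$ are $1$-Lipschitz. So for $\theta\in\mathbb B$, both $\Phi_w(\theta,\cdot)$ and $\Phi_{w'}(\theta,\cdot)$ have a minimizer in $I=[t_0-1,t_0+1]$. Define
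$$V=\{(\theta,t)\in\mathbb B\times I:\ \Phi_w(\theta,t)\le T_w(\theta)+\rho a^2\eta^2\}.$$

**Patches on $V$.** If $k=0$, then Lemma 7 applies to $V$ with the identity chart and $\tau=t_0$.

If $k\ge1$, use the charts of Lemma 6. In each chart, the points of $V$ satisfy $y\ge-Y$ for a constant $Y$, and $G_i\le0$ on $2\mathbb B$ for all $i\in S$. Points with $y>0$ give the zero vector, so we ignore them. Items with $G_i<-Y$ throughout $\mathbb B$ give zero coordinates, so we ignore them too. Every other item has $G_i(\omega_0)\ge-Y$ at some $\omega_0\in\mathbb B$, and convexity gives $|\nabla G_i(\omega_0)|\le Y$. As $\nabla G_i$ is $O(1)$-Lipschitz, Lemma 7 applies.

In both cases we get $O((a\eta)^{-d})$ patches, and we give them to Lemma 2. Since $(g_i-t)_+=a^2(G_i-y)_+$,
$$e:=\sup_V|\Phi_{w'}-\Phi_w|\lesssim a^2\sqrt\rho\,\eta^{3/2}\sqrt{W/m'}\asymp\rho a^2\eta^{(d+3)/2}.$$
Because $d\ge2$ and $\eta$ is small, $2e\le\rho a^2\eta^2$.

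**Minimizing over the threshold.** Fix $\theta\in\mathbb B$, and let $t^*\in I$ minimize $\Phi_w(\theta,\cdot)$. Then $T_{w'}(\theta)\le\Phi_{w'}(\theta,t^*)\le T_w(\theta)+e$.

The slice of $V$ at $\theta$ is a closed interval containing $t^*$, and $\Phi_{w'}\ge T_w(\theta)-e$ on it. Suppose $t\in I$ lies outside the slice, and let $t_1$ be the endpoint between $t^*$ and $t$. Then
$$\Phi_{w'}(\theta,t_1)\ge T_w(\theta)+\rho a^2\eta^2-e\ge T_w(\theta)+e\ge\Phi_{w'}(\theta,t^*).$$
Convexity gives $\Phi_{w'}(\theta,t)\ge\Phi_{w'}(\theta,t_1)\ge T_w(\theta)$. Thus $|T_{w'}-T_w|\le e$ on $\mathbb B$.

Substituting $\eta\asymp(m')^{-1/d}/a$ and using (4), we obtain
$$\mathrm{err}(w,w')\lesssim2^{-jd}(m')^{-\frac12-\frac sd}+2^{-j\frac{d-1}2}\rho^{\frac{d+1}{2d}}(m')^{-\frac12-\frac3{2d}}\lesssim\frac{\mathsf E(m)}{(j+1)^2}.$$
The last step holds because $\rho m\geq1$ and $2^{-j/2}$ absorbs any fixed power of $j+1$. Finally, $\Delta\ge m'/4\gtrsim m/(j+1)^2$. ∎

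### 3.3 Combining the Two Rules

*Proof of Theorem 1.* Fix a target size $m_*$ larger than a suitable constant. While the support size $m$ exceeds $m_*$, apply Lemma 8 if $d\ge2$ and $m\ge m_1/\rho$, and Lemma 4 otherwise. In the latter case the error is $O(\mathsf E(m))$, by the remark after (2).

So each round removes $\Delta\le\lceil m/2\rceil$ items at a cost of order at most
$$\frac\Delta m\mathsf E(m)\le\sum_{m-\Delta<l\le m}\frac{\mathsf E(l)}l.$$
The function $l^{\min\{1/2,\,2/d\}}\mathsf E(l)$ is nonincreasing. Hence the total error is $O\big(\sum_{l>m_*/2}\mathsf E(l)/l\big)=O(\mathsf E(m_*))$. It is at most $\delta/2$ for some $m_*=O(1+\mathsf N(\delta,\rho))$. By the definition of $\kappa$, the resulting set $C$ satisfies
$$|f_z(\theta,C)-f_z(\theta,X)|\le\max\{\varepsilon,\beta\rho\}\,f_z(\theta,X).$$

The average retained loss is nonincreasing in the amount trimmed. Therefore
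$$f_{(1-\beta)z}(\theta,X)\ge(1+\beta\rho)f_z(\theta,X),\qquad f_{(1+\beta)z}(\theta,X)\le(1-\beta\rho)f_z(\theta,X).$$
Both inequalities of Definition 2 follow. ∎

**Remark.** If the losses are polynomials of degree at most $2$, then all vectors $(f_i(\theta))_i$ lie in one patch of width $0$. The first term of (1) then disappears from Theorem 1. If $z=0$, iterating Lemma 2 alone gives the first term, and the first instance of Section 4 shows that it is tight.

## 4 A Matching Lower Bound

**Theorem 2.** *Let $\rho\in(0,1/2]$ be rational, let $0<\kappa\le1$, and let $\delta=(\varepsilon+\beta\rho)/\kappa$. For arbitrarily large $n$, there is a CnB instance of order $s$ and ratio $\kappa$, with $z=\rho n$, for which every $(\beta,\varepsilon)$-robust coreset has size $\Omega(\mathsf N(\delta,\rho))$. The second term of (1) is needed even for convex polynomial losses of degree at most $2$.*

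An instance of ratio $1$ also has every larger ratio, so Theorem 1 is tight for all bounded $\kappa$. We do not assume that the coreset has total weight $n$.

Our instances have an *anchor* loss $f_0=H+|\theta|^2$ of weight $1-W$, where $H$ is fixed later and $W\le1/4$ is rational. There are $N$ further losses, each of weight $W/N$. These weights are realized by repeating items. Each further loss $f_i$ is an affine function plus a function $\psi_i$. On the annulus $R=\{1/2\le|\theta|\le1\}$ we require $\psi_i=0$ and $f_i\le f_0$.

Define
$$U_w=\max\Big\{\sum_{i\ge1}v_i(f_i-f_0)_+:\ 0\le v_i\le w_i,\ \sum_{i\ge1}v_i\le\rho\Big\}.$$
For every weight vector with $w_0\ge\rho$,
$$F_w=(w_0-\rho)f_0+\sum_{i\ge1}w_if_i-U_w.\tag{5}$$
From now on $w$ denotes the weights of the instance, and $w'$ those of a candidate coreset.

**Lemma 9.** *If $\mathrm{err}(w,w')<1/128$, then*
$$\sup_{\mathbb B}\Big|\sum_{i\ge1}(w_i'-w_i)\psi_i-(U_{w'}-U_w)\Big|\lesssim\mathrm{err}(w,w').$$

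*Proof.* Suppose $w_0'<\rho$. On a radial segment across $R$, the anchor is trimmed entirely. So $F_{w'}$ is a minimum of affine functions there, and hence concave. On the same segment, $F_w$ is $(1-W-\rho)|\theta|^2$ plus an affine function. Comparing second differences at the radii $\frac12,\frac34,1$ gives $4\,\mathrm{err}(w,w')\ge1/32$, a contradiction.

Thus (5) applies to both vectors. It shows that $F_{w'}-F_w$ is the expression in the lemma plus a polynomial $Q$ of degree at most $2$. The expression vanishes on $R$, so $|Q|\le\mathrm{err}(w,w')$ there. All norms on such polynomials are equivalent, so $|Q|\lesssim\mathrm{err}(w,w')$ on $\mathbb B$. ∎

The next lemma uses the slow Fourier decay caused by a kink, as does the zonoid lower bound of [BLM89]. It is proved in Appendix B.4.

**Lemma 10.** *For $0<h\le r\le1/4$, there is a set $P\subset h\mathbb Z^d\cap\frac14\mathbb B$ with $|P|\asymp h^{-d}$ such that, for all $e\in\mathbb R^P$,*
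$$\sup_{\theta\in\mathbb B}\Big|\sum_{p\in P}e_p\,(r^2-|\theta-p|^2)_+\Big|\gtrsim r^{\frac{d+1}2}h^{\frac32}\|e\|_2 .$$

*Proof of Theorem 2.* Fix $m\ge1$. We give two instances, each with $N\ge2m$ and $N\asymp m$. Let $w'$ have at most $m$ nonzero entries, and put $e=(w_i'-w_i)_{i\ge1}$. At least $N/2$ entries of $e$ equal $-W/N$, so $\|e\|_2\gtrsim W/\sqrt m$. We show that the error is at least a constant times the corresponding term of (2). We may assume that the error is below $1/128$.

**The first term.** Take $W=1/4$, let $N$ be a power of $2$, and let $(\sigma_{ij})$ be an $N\times N$ Hadamard matrix. Place $N$ disjoint balls of radius $h\asymp N^{-1/d}$ inside $\frac12\mathbb B$, with centers $p_j$. Fix a smooth bump $0\le\varphi\le1$ supported in $\mathbb B$, with $\varphi(0)=1$. Set
$$f_i=H-2+\psi_i,\qquad\psi_i(\theta)=h^s\sum_j\sigma_{ij}\,\varphi\big((\theta-p_j)/h\big).$$
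Here $U_w=U_{w'}=0$. By orthogonality, $\max_j|\sum_ie_i\sigma_{ij}|\ge\|e\|_2$. Evaluating Lemma 9 at the centers gives $\mathrm{err}(w,w')\gtrsim m^{-1/2-s/d}$.

**The second term.** Choose $h\asymp m^{-1/d}$ small enough that $h\le1/4$ and Lemma 10 gives $|P|\ge2m$. Use $r=\max\{h,\rho^{1/d}/4\}$. For $p\in P$, take the affine loss
$$f_p=f_0+r^2-|\theta-p|^2.$$
It satisfies $f_p\le f_0$ on $R$. The points of $P$ in any ball of radius $r$ have weight $O(Wr^d)$. Choose $W\asymp\rho r^{-d}$ small enough that $W\le1/4$ and this weight is at most $5^{-d}\rho/4$. Then
$$U_w(\theta)=\sum_pw_p(r^2-|\theta-p|^2)_+\le\tfrac14 5^{-d}\rho r^2.$$

Suppose some ball of radius $r$ has $w'$-weight above $\rho$. Its points of $P$ are covered by at most $5^d$ balls of radius $r/2$ centered in $P$. At one of these centers, $U_{w'}\ge\frac345^{-d}\rho r^2$. Lemma 9 then gives $\mathrm{err}(w,w')\gtrsim\rho r^2$.

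Otherwise $U_{w'}-U_w=\sum_pe_p(r^2-|\theta-p|^2)_+$, and Lemmas 9 and 10 give
$$\mathrm{err}(w,w')\gtrsim r^{\frac{d+1}2}h^{\frac32}\cdot\rho r^{-d}h^{\frac d2}=\rho r^2(h/r)^{\frac{d+3}2}.$$
Since $h\le r$, this bound holds in both cases. It has order $\rho m^{-2/d}$ if $r=h$, and order $\rho^{(d+1)/(2d)}m^{-1/2-3/(2d)}$ otherwise.

**From additive error to robust coresets.** Both instances have order $s$ and a constant scale $\xi$, and their losses lie in $[H-3,H+4]$ on $2\mathbb B$. Take $H=3+2\xi/\kappa$. Then the ratio is $\kappa$, and all losses are $O(1/\kappa)$. Hence every $(\beta,\varepsilon)$-robust coreset has error $O((\varepsilon+\beta\rho)/\kappa)=O(\delta)$.

For either term of (1), let $m$ be a sufficiently small constant multiple of it, rounded down. The corresponding instance has no robust coreset of size $m$. If $m=0$, this holds because a coreset is nonempty. ∎

## 5 Conclusion

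We have determined the optimal size of robust coresets for smooth CnB learning with bounded ratio $\kappa$, jointly in the accuracy, the outlier fraction and the outlier slack. Our constants depend on the dimension, and it would be useful to find their true growth. Two other questions remain open: whether the optimal size can be maintained efficiently under insertions and deletions, and whether trimming preserves exactly $\min\{s,3/2\}$ derivatives for Hölder orders $1<s<2$.

## A Examples of Smooth CnB Problems

**Logistic regression.** For bounded features, $\ln(1+\exp(-y\langle\theta,x\rangle))$ has every order $s$. It is bounded below by a positive constant on a fixed ball, so $\kappa$ is bounded.

**Truth discovery.** This loss, also considered in [WGD21], equals $|\theta-x|^2$ when $|\theta-x|<1$ and $1+\ln|\theta-x|^2$ otherwise. Its gradient is bounded and Lipschitz, uniformly in $x$. So it has order $2$ wherever the data lie.

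**Least trimmed squares.** For bounded data, the loss $(\langle\theta,x\rangle-y)^2$ has bounded scale. It is quadratic, so the first term of (1) can be dropped from Theorem 1.

## B Omitted Proofs

### B.1 Proof of Lemma 1

We use the theorem of Lovett and Meka [LM15]. Let vectors $v_j\in\mathbb R^S$ and numbers $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le|S|/16$. Then some $\chi\in[-1,1]^S$ has at least $|S|/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$. Their statement has finitely many vectors, and coordinates arbitrarily close to $\pm1$. The version here, with countably many vectors, follows by compactness.

For a patch $E+v(Z)$, enclose $Z$ in a half-open cube of side $2D$. Choose one point of $Z$ in each dyadic subcube that meets $Z$. We impose two kinds of constraints.

- A basis of $E$, and the value of $v$ at the point of the whole cube, get $c_j=0$.
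- At level $l\ge1$, take the differences between the values of $v$ at the point of a subcube and at the point of its parent. There are at most $2^{l(d+1)}$ of them, each of norm $O(b2^{-l/2})$. They get $c_j=4\sqrt{(d+2)l}$.

Each patch contributes $O(1)$ to $\sum_je^{-c_j^2/16}$, so the theorem applies when $c_0$ is small. By telescoping and the continuity of $v$, every vector of the patch has inner product $O(b\sum_l\sqrt l\,2^{-l/2})=O(b)$ with $\chi$. Replace $\chi$ by $-\chi$ if necessary. ∎

### B.2 Proof of Lemma 5

We use exponential tilts of a log-concave measure, a device familiar from [Kla06]. Assume $\Psi(0)=0$, and let $\hat\Psi=\Psi+|\theta|^2/2$. Its Legendre transform satisfies
$$\tfrac12(|p|-3)_+^2\le\hat\Psi^*(p)\le\tfrac12(|p|+3)^2 .$$
Let $\pi_\theta$ be the probability density proportional to $\exp\big((\langle p,\theta\rangle-\hat\Psi^*(p))/a^2\big)$. Let $b(\theta)$ be its mean and $\Sigma(\theta)\succ0$ its covariance. Differentiation gives $Db=\Sigma/a^2$, so $b$ is injective. The bounds on $\hat\Psi^*$ show that $|b(\theta)|\lesssim1$ for $|\theta|\lesssim1$, uniformly in $a\le1$. Put $|v|_\theta=|\Sigma(\theta)^{1/2}v|/a^2$.

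**Flatness.** In the coordinates $q=\Sigma(\theta)^{-1/2}(p-b(\theta))$, the density is isotropic and log-concave. Every such density is $\gtrsim1$ on a fixed ball around $0$, and $\lesssim e^{-c|q|}$ everywhere, for a constant $c=c(d)>0$ [KS16]. Since $\max_p(\langle p,\theta\rangle-\hat\Psi^*(p))=\hat\Psi(\theta)$, this gives
$$\langle p,\theta\rangle-\hat\Psi^*(p)\le\hat\Psi(\theta)+a^2\big(O(1)-c|q|\big).$$
Also $\langle p-b(\theta),v\rangle\le a^2|q|\,|v|_\theta$. For $|v|_\theta\le c$, add these inequalities and maximize over $p$ to get
$$\hat\Psi(\theta+v)\le\hat\Psi(\theta)+\langle b(\theta),v\rangle+O(a^2).$$
Summing over $\pm v$ yields
$$\Psi(\theta+v)+\Psi(\theta-v)-2\Psi(\theta)+|v|^2\lesssim a^2\qquad(|v|_\theta\le c).\tag{6}$$

**Stability.** Let $|v|_\theta\le c/2$. In the same coordinates, $\pi_{\theta+v}$ is the tilt of $\pi_\theta$ by $e^{\langle\zeta,q\rangle}$ with $|\zeta|\le c/2$. Its density is $\gtrsim1$ near $0$ and $\lesssim e^{-c|q|/2}$ everywhere. So its covariance is comparable to the identity. Hence the norms $|\cdot|_{\theta+v}$ and $|\cdot|_\theta$ agree up to a constant factor $\Lambda$.

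**Counting.** Let $c'=c/(2d(1+\Lambda^2))$. Consider points $\theta_j\in\mathbb B$ whose ellipsoids $E_j=\{\theta:|\theta-\theta_j|_{\theta_j}\le c'\}$ are disjoint. By (6), these ellipsoids lie in a centered ball $B$ of radius $O(1)$. We have $\mathrm{vol}(E_j)\asymp a^{2d}/\sqrt{\det\Sigma(\theta_j)}$, so stability gives $\int_{E_j}\sqrt{\det Db}\gtrsim a^d$. By Cauchy–Schwarz,
$$\int_B\sqrt{\det Db}\le\sqrt{\mathrm{vol}(B)\,\mathrm{vol}(b(B))}\lesssim1.$$
So there are $O(a^{-d})$ points.

Take a maximal such family. The ellipsoid of any $\theta\in\mathbb B$ meets some $E_j$. By stability, $|\theta-\theta_j|_{\theta_j}\le(1+\Lambda^2)c'=c/(2d)$. Thus the centers $\theta_j$ and the matrices $M_j=\frac c{2d}a^2\Sigma(\theta_j)^{-1/2}$ give a cover. Both required bounds follow from (6). ∎

### B.3 Proof of Lemma 7

Write $\nu=w/\rho$, $q=(\omega,y)$ and $h_i(q)=G_i(\omega)-y$. All sums are over $i\in S$. Both $h_i$ and $\nabla h_i$ are $O(1)$-Lipschitz on $\mathbb B\times\mathbb R$. We need patches of width $O(\eta^{3/2})$ for $\|\cdot\|_\nu$.

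For a cell $K$ of Lemma 3 with scale $\lambda\ge\eta$, put $\phi_i^K=(h_i)_+-u_i^Kh_i\ge0$. By (3), Lemma 3 and the hypothesis on $Z$,
$$\sum_i\nu_i\phi^K_i(q)\le(d+1)\lambda^2\qquad\big(q\in Z\cap(K\times\mathbb R)\big).\tag{7}$$

**Boxes.** A *box of scale $\lambda$ over $K$* is a nonempty set $B=Z\cap(K\times J)$, where $J$ is a half-open dyadic interval of length $\lambda$. Fix a constant $\Lambda\ge1$ such that every $h_i$ varies by at most $\Lambda\lambda$ on every such box.

Item $i$ is *near* $B$ if $|h_i|\le\Lambda\lambda$ somewhere on $B$. Let $\mu(B)$ be the $\nu$-weight of the items near $B$. We call $B$ *heavy* if $\mu(B)\lambda^2>\eta^3$. Since $G_i$ varies by $O(\lambda)$ on $K$, each item is near $O(1)$ boxes over $K$.

**Claim.** *There are $O((\lambda/\eta)^{3/2})$ heavy boxes over $K$.*

List the heavy boxes as $B_1,\dots,B_N$ in increasing order of $y$. We may assume that $N$ exceeds a large constant. Pick $q^-\in B_1$ and $q^+\in B_N$. If $N/4\le j\le3N/4$ and $i$ is near $B_j$, then $h_i(q^-)\ge N\lambda/8$ and $h_i(q^+)\le-N\lambda/8$. Therefore
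$$\phi_i^K(q^-)+\phi_i^K(q^+)\ge\big((1-u_i^K)+u_i^K\big)N\lambda/8=N\lambda/8.$$
These items have total $\nu$-weight $\gtrsim N\eta^3/\lambda^2$. Now (7) gives $N^2\eta^3/\lambda\lesssim\lambda^2$, which proves the claim.

**The subdivision.** Let $\lambda_0$ be the smallest power of two that is at least $\eta^{2/3}$. Start with all boxes of scale $\lambda_0$. Repeatedly split each heavy box of scale $\lambda>\eta$ into its $O(1)$ boxes of scale $\lambda/2$. The final boxes partition $Z$. Their number is
$$O\Big(\eta^{-2(d+1)/3}+\sum_{\text{dyadic }\lambda\ge\eta}\lambda^{-d}(\lambda/\eta)^{3/2}\Big)=O(\eta^{-d}),$$
because $d\ge2$. On a final box over $K$, write $(h_i)_+=u_i^Kh_i+\phi_i^K$. We cover the two summands separately.

**The first summand.** Cut every cell $K$ of every scale $\lambda\in[\eta,\lambda_0]$ by a grid of side $\eta^{3/4}$. The total number of parts is
$$O\Big(\sum_\lambda\big(\lambda^{-d}+\eta^{-3d/4}\big)\Big)=O(\eta^{-d}).$$
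On each part, $h_i$ is an affine function of $q$ plus an $O(\eta^{3/4})$-Lipschitz function of $\omega$ alone. The affine terms contribute a subspace of dimension at most $d+2$. Since $\sum_i\nu_i(u_i^K)^2\le1$, each part gives a patch of width $O(\eta^{3/2})$.

**The second summand on a box of scale $\eta$.** By nonnegativity and (7),
$$\|\phi^K(q)-\phi^K(q')\|_\nu^2\le\max_i|\phi_i^K(q)-\phi_i^K(q')|\cdot\sum_i\nu_i\big(\phi_i^K(q)+\phi_i^K(q')\big)\lesssim|q-q'|\,\eta^2 .$$
The box has diameter $O(\eta)$, so it gives a patch of width $O(\eta^{3/2})$.

**The second summand on a larger final box.** Such a box $B$ is not heavy, and it has scale $\lambda\le\lambda_0$. The coordinates of the near items contribute width $O(\sqrt{\mu(B)}\,\lambda)=O(\eta^{3/2})$.

For every other item, $h_i$ has constant sign on $B$ and $|h_i|>\lambda$ there. So $\phi_i^K=\sigma_ih_i$ on $B$, for a constant $\sigma_i\in[-1,1]$. By (7), these items satisfy
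$$\sum_i\nu_i\sigma_i^2\le\sum_i\nu_i|\sigma_i|\lesssim\lambda.$$
Subtract from each of their $h_i$ its first-order Taylor polynomial at a fixed point of $B$. The subtracted terms contribute a subspace of dimension at most $d+2$, and each remainder is $O(\lambda)$-Lipschitz on $B$. Hence these coordinates contribute width $O(\sqrt\lambda\cdot\lambda^2)=O(\eta^{5/3})$. Together with the near coordinates, they form one patch of width $O(\eta^{3/2})$. ∎
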